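# A Short Proof of the Generalized Tetrad Representation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Shafer, Kogan, and Spirtes (1995), extending a theorem of Spirtes, Glymour, and Scheines (1993), showed that in a recursive linear structural model with uncorrelated errors, all the tetrad differences between two disjoint sets of variables vanish structurally if and only if there is a choke point between the sets. We give a short, self-contained proof, which also allows the sets to overlap. The choke point is the last node whose vector of path sums spans a certain line, and one differentiation shows that it cannot be bypassed. The same idea proves the trek separation theorem for directed acyclic graphs without Menger's theorem or any expansion of determinants.

## 1 Introduction

A *recursive linear structural model* attaches a random variable $X_v$ to each node $v$ of a directed acyclic graph, and writes it as a linear combination of the variables at the parents of $v$ plus an error. Throughout this paper the errors are uncorrelated. Given two sets of nodes $I$ and $J$, the *tetrad differences between $I$ and $J$* are the quantities

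$$\rho(i_1,j_1)\rho(i_2,j_2)-\rho(i_1,j_2)\rho(i_2,j_1),\qquad i_1,i_2\in I,\quad j_1,j_2\in J,$$

where $\rho(i,j)$ is the correlation of $X_i$ and $X_j$. Such a difference *vanishes structurally* if it is zero for all values of the coefficients and all positive error variances.

The generalized tetrad representation theorem (Shafer, Kogan, and Spirtes 1995, Theorem 4.3) says that these differences all vanish structurally exactly when there is a *choke point*. This is a node that lies on every directed path from the common causes of $I$ and $J$ to $I$, or else on every directed path from those causes to $J$. The case of a single difference is due to Spirtes, Glymour, and Scheines (1993).

Several proofs are known. Shafer, Kogan, and Spirtes (1993, 1995) study the order of choke points along treks, construct two suitably disjoint treks when there is no choke point, and examine monomials in products of trek sums. Sullivant (2008) treats a single difference by finding the irreducible factors of each covariance. The simplest earlier proof we know is that of Sullivant, Talaska, and Draisma (2010), who obtain the result as the rank-one case of their trek separation theorem. They expand minors by the Cauchy–Binet formula, pass to systems of disjoint paths by the Lindström–Gessel–Viennot lemma, and apply Menger's theorem in a doubled graph.

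Our proof needs none of these three tools, and it never considers disjoint paths or irreducible factors. It reads the choke point directly from the linear algebra.

Some of its ingredients are old. The representation of nodes by vectors of path sums goes back to Mason (1972) and Lindström (1973), and the statement of our Lemma 3.1 follows from their work together with Menger's theorem. The error variances are used to separate the two sides of a trek in Lemma 3.2 of Sullivant, Talaska, and Draisma (2010). The fact about rank-one matrices in the proof of our Theorem 3.2 is classical, and is the simplest case of a theorem of Lovász (1989); see also Weaver (2026). What we believe to be new is the proof of Lemma 3.1, by an extremal choice and a differentiation, and its extension in Section 5.

Section 2 gives the graphical definitions. In Section 3 we attach symbols to the graph and prove the theorem as a statement about polynomials. In Section 4 we read the symbols as coefficients and variances, which completes the proof. Section 5, which is not needed for the main theorem, extends the argument to larger determinants.

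## 2 Treks, Common Causes, and Choke Points

Fix a directed acyclic graph with nodes $1,\dots,n$, where $n\ge1$, numbered so that $v<w$ for every edge $v\to w$. A directed path may consist of a single node. Fix also two sets of nodes $I$ and $J$, which may overlap.

A *trek* between $I$ and $J$ is a pair of directed paths with the same first node, called the *source*. One path, the *$I$ side*, ends in $I$. The other, the *$J$ side*, ends in $J$. The sides may share nodes and edges. A *choke point* between $I$ and $J$ is a node that is on the $I$ side of every such trek, or on the $J$ side of every such trek.

Let $S$ be the set of *common causes*, the nodes that have both a directed path to $I$ and a directed path to $J$. The $I$ sides of treks are exactly the directed paths from $S$ to $I$, and likewise for $J$. So the definition can be restated as follows.

> $(*)$ A node is a choke point if and only if it lies on every directed path from $S$ to $I$, or on every directed path from $S$ to $J$.

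If $S$ is empty, every node is a choke point.

## 3 Path Sums and Rank

Attach distinct symbols $\lambda_{vw}$ to the edges $v\to w$ and $\omega_v$ to the nodes $v$. We do linear algebra over the field $K$ of real rational functions in these symbols. A *line* is a one-dimensional subspace, and two nonzero vectors are *parallel* if they span the same line.

Let $p(v,w)$ be the sum, over the directed paths from $v$ to $w$, of the product of the edge symbols on the path. In particular, $p(v,v)=1$. Each node $v$ has two column vectors of path sums,

$$a_v=\big(p(v,i)\big)_{i\in I},\qquad b_v=\big(p(v,j)\big)_{j\in J}.$$

Note that $a_v\neq0$ exactly when there is a directed path from $v$ to $I$. Sorting paths by their first edge gives

$$a_v=e_v+\sum_{w:\,v\to w}\lambda_{vw}\,a_w, \tag{1}$$

where $e_v$ is the $v$th unit vector if $v\in I$, and is zero otherwise.

A path that starts at a node $x>v$ never visits $v$. So $a_x$ contains no symbol $\lambda_{vw}$, and if $v\in I$, the $v$th coordinate of $a_x$ is zero. In particular, (1) gives $\partial a_v/\partial\lambda_{vw}=a_w$.

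**Lemma 3.1** *Let $T$ be a nonempty set of nodes, each with a directed path to $I$. The vectors $a_t$, $t\in T$, lie on one line if and only if some node lies on every directed path from $T$ to $I$.*

*Proof.* If $u$ is such a node, then cutting each path at $u$ gives $a_t=p(t,u)\,a_u$ for all $t\in T$.

Conversely, suppose the vectors lie on a line $L$. **Let $u$ be the largest node such that $a_u$ spans $L$.** Consider any other node $v$ such that $a_v$ spans $L$. Then $v<u$, and

$$a_v=f\,a_u\quad\text{for some } f\in K.$$

We have $v\notin I$, for otherwise the $v$th coordinate of this equation would read $1=0$. And if $w$ is a child of $v$, differentiating the equation with respect to $\lambda_{vw}$, which does not occur in $a_u$, gives

$$a_w=\frac{\partial f}{\partial\lambda_{vw}}\,a_u\in L .$$

Now take a directed path from $T$ to $I$. The vectors of all its nodes are nonzero, and the first spans $L$. If the path avoided $u$, then each of these vectors in turn would span $L$, and so the last node could not be in $I$. Hence the path contains $u$. ∎

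By symmetry, the lemma also holds for $J$ and the vectors $b_t$. We apply it to the $I\times J$ matrix

$$M=\sum_{s=1}^n\omega_s\,a_sb_s^{\top}=\sum_{s\in S}\omega_s\,a_sb_s^{\top}. \tag{2}$$

The two sums agree because $S$ is the set of nodes $s$ for which $a_s$ and $b_s$ are both nonzero.

**Theorem 3.2** *The following statements are equivalent.*

1. *There is a choke point between $I$ and $J$.*
2. *The vectors $a_s$, $s\in S$, are all parallel, or the vectors $b_s$, $s\in S$, are all parallel.*
3. *Every $2\times2$ minor of $M$ is the zero polynomial.*

*Proof.* If $S$ is empty, all three statements hold. Otherwise, 1 and 2 are equivalent by $(*)$ and Lemma 3.1. Statement 2 puts all the columns or all the rows of $M$ on one line, so it implies 3.

Assume 3, and let $s,t\in S$ be distinct. Setting $\omega_s=\omega_t=1$ and the other $\omega$'s to zero, we see that $a_sb_s^{\top}+a_tb_t^{\top}$ has rank at most one. If $a_s$ and $a_t$ are not parallel, the row space of this matrix contains both $b_s^\top$ and $b_t^\top$, so $b_s$ and $b_t$ are parallel.

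If the $a$'s are not all parallel, fix such a pair $s,t$. For any $x\in S$, the vector $a_x$ fails to be parallel to at least one of $a_s$ and $a_t$. So $b_x$ lies on the common line of $b_s$ and $b_t$. This proves 2. ∎

## 4 Application to Tetrad Differences

We now read the symbols as the parameters of the model

$$X_v=\sum_{w:\,w\to v}\lambda_{wv}X_w+E_v ,$$

in which the $E_v$ are uncorrelated and have variances $\omega_v>0$. At a node without parents, $X_v=E_v$. Repeated substitution gives $X_v=\sum_s p(s,v)E_s$, and hence

$$\sigma_{vw}:=\operatorname{Cov}(X_v,X_w)=\sum_s\omega_s\,p(s,v)\,p(s,w). \tag{3}$$

This is a form of the rule of Wright (1934). It says that $M$ is the matrix of covariances between $I$ and $J$.

**Theorem 4.1** *Let $I$ and $J$ be sets of nodes, not necessarily disjoint, in a recursive linear structural model with uncorrelated errors. All the tetrad differences between $I$ and $J$ vanish structurally if and only if there is a choke point between $I$ and $J$.*

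*Proof.* A difference with $i_1=i_2$ or $j_1=j_2$ is always zero. By (3), the others are, up to sign, the $2\times2$ minors of $M$, each divided by a product of four positive standard deviations. A polynomial vanishes for all real $\lambda$ and all positive $\omega$ exactly when it is the zero polynomial. Now apply Theorem 3.2. ∎

This is Theorem 4.3 of Shafer, Kogan, and Spirtes (1995), without the hypothesis of disjointness. They also put a coefficient $\beta_v$ on the error of each node that has parents. That replaces $\omega_v$ by $\beta_v^2\omega_v$ and does not change which minors vanish identically.

When $I$ and $J$ are disjoint pairs, we recover the theorem of Spirtes, Glymour, and Scheines (1993). Theorem 4.1 also shows that there is a choke point between two sets if and only if there is one between each pair from the first and each pair from the second. Shafer, Kogan, and Spirtes prove this graphical fact separately, as their Corollary 2.4, in order to pass from pairs to sets. Here it is a consequence.

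## 5 Application to Larger Determinants

The node $u$ in Lemma 3.1 supplies a basis of $L$, chosen greedily from the end of the graph. Choosing a basis of the column space of $M$ in the same way proves the trek separation theorem for directed acyclic graphs.

A pair $(C,D)$ of sets of nodes *separates* $I$ from $J$ if every trek between $I$ and $J$ has a node of $C$ on its $I$ side or a node of $D$ on its $J$ side.

**Theorem 5.1** (Sullivant, Talaska, and Draisma 2010, Theorem 2.8) *For any sets of nodes $I$ and $J$ in a directed acyclic graph, the rank of $M$ over $K$ is the minimum of $|C|+|D|$ over the pairs $(C,D)$ that separate $I$ from $J$.*

*Proof.* For each node $v$, put $c_v=\sum_s\omega_s\,p(s,v)\,a_s$. The columns of $M$ are the $c_j$, $j\in J$. Let $W$ be their span. Sorting paths by their last edge gives

$$c_v=\omega_va_v+\sum_{w:\,w\to v}\lambda_{wv}\,c_w. \tag{4}$$

Consider the list

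$$a_n,\dots,a_1,\;c_1,\dots,c_n,$$

whose terms we distinguish by position. (They correspond to the nodes of the doubled graph of Sullivant, Talaska, and Draisma.) Equations (1) and (4) express each term through earlier terms and unit vectors. A trek $j\leftarrow\dots\leftarrow s\to\dots\to i$ determines the sequence of terms $c_j,\dots,c_s,a_s,\dots,a_i$, in which each term after the first appears in the equation for its predecessor.

Suppose $(C,D)$ separates $I$ from $J$. Expand a column $c_j$ by repeated use of (4) and (1), but leave $a_v$ unexpanded for $v\in C$ and $c_v$ unexpanded for $v\in D$. A unit vector could be reached only along a trek whose $I$ side misses $C$ and whose $J$ side misses $D$. So $W$ lies in the span of the unexpanded terms, and $\dim W\le|C|+|D|$.

To attain equality, go through the list in order. *Select* a term if it lies in $W$ but not in the span of the terms already selected. Since the list includes the columns of $M$, the selected terms form a basis of $W$. Put

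$$C=\{v: a_v\text{ is selected}\},\qquad D=\{v: c_v\text{ is selected}\}.$$

Then $|C|+|D|=\dim W$, and it remains to show that $(C,D)$ separates $I$ from $J$.

Let $z$ be an unselected term that lies in $W$. Then $z$ lies in the span $U\subseteq W$ of the terms selected before it. By the product rule, a partial derivative that sends all terms before $z$ into $U$ also sends $z$ into $U$. There are two cases.

*Case $z=a_v$.* The earlier terms are the $a_x$ with $x>v$. As in Lemma 3.1, comparing $v$th coordinates rules out $v\in I$. For each child $w$ of $v$, the derivative $\partial/\partial\lambda_{vw}$ sends the earlier terms to zero, so $a_w\in U$.

*Case $z=c_v$.* The earlier terms are all the $a_x$, together with the $c_x$ with $x<v$, for which $p(v,x)=0$. The derivative $\partial/\partial\omega_v$ sends them to zero and sends $c_v$ to $a_v$. So $a_v\in U$. Now let $w$ be a parent of $v$. Cutting paths at the edge $w\to v$ gives $\partial p(x,y)/\partial\lambda_{wv}=p(x,w)\,p(v,y)$. Hence, for every $x$,

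$$\frac{\partial a_x}{\partial\lambda_{wv}}=p(x,w)\,a_v,\qquad \frac{\partial c_x}{\partial\lambda_{wv}}=\sigma_{xw}\,a_v+p(v,x)\,c_w .$$

This derivative sends the earlier terms to multiples of $a_v$, which lie in $U$. Therefore $\sigma_{vw}a_v+c_w\in U$, and so $c_w\in U$.

The sequence of any trek begins with a term $c_j\in W$. If it contained no selected term, the two cases would keep it in $W$ up to its last term $a_i$, and the first case would then give $i\notin I$. This is a contradiction, so $(C,D)$ separates $I$ from $J$. ∎

## 6 Conclusion

The generalized tetrad representation theorem rests on two observations. Because the error variances are free, vanishing tetrad differences force the path vectors of the common causes onto one line, on the $I$ side or on the $J$ side. Because the edge coefficients are free, a directed path on that side can neither leave the line nor end before it reaches the last node whose vector spans the line. That node is a choke point.

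The argument uses acyclicity to order the nodes. We have not treated graphs with directed cycles, or the undirected and mixed graphs that Sullivant, Talaska, and Draisma (2010) also consider.
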